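# Conical Regularizers and Linear Speedup for Non-Convex Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest way to train a sparse or low-rank model over a network is to let each node take a proximal SGD step and then average with its neighbors. We determine when this method benefits from having $n$ nodes. For every semi-algebraic norm used as a regularizer, exactly one of two things happens with a tuned constant step size. Either the method attains the centralized rate $\mathcal O(1/\sqrt{nT})$ on every connected network, even with compressed messages, or its worst-case rate is $\Theta(1/\sqrt T)$ for every $n$, even with identical data and exact averaging. A geometric property of the regularizer, which we call conicality, decides between the two. The $\ell_1$ norm and the nuclear norm are conical, but their sum is not. For the $\ell_1$, group and nuclear norms we also find the second term of the rate, $T^{-4/7}$, and prove that it is sharp.

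## 1 Introduction

Decentralized learning lets $n$ devices fit one model without pooling their data. For smooth losses, decentralized stochastic gradient descent (SGD) drives the squared gradient norm to $\mathcal O(1/\sqrt{nT})$ in $T$ rounds [2], and this remains true with compressed messages [3]. The factor $n$ is called *linear speedup*. At high accuracy it divides the number of rounds, and hence the number of messages on each link, by $n$.

Sparse and low-rank models require a non-smooth regularizer, which is usually handled by a local proximal step. That step does not commute with averaging. Two nodes that almost agree can lie on opposite sides of a kink and see very different subgradients. The result is a bias, which averaging over more nodes does not remove.

**Related Work.** Our starting point is Malcom-PSGD, by Campbell, Liu, Woldemariam and Scaglione [1], which combines local proximal SGD with compressed gossip. They ask under which conditions such a method converges. They state an $\mathcal O(1/\sqrt{nT})$ rate for the $\ell_1$ norm and, in their appendix, for general convex regularizers. Their argument gives the projected gradient with step $\eta$ the Lipschitz constant of the loss gradient. Its actual constant is of order $1/\eta$, already for the regularizer $|x|$ and zero loss, so the argument does not establish these rates.

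Moreau-envelope analysis [4] and its decentralized version [5] give rates of order $1/\sqrt T$, up to logarithms, with no speedup. The deterministic method is studied in [6], and the bias caused by averaging proximal maps in [7]. Yuan, Zaheer and Reddi [8] named the difficulty the *curse of primal averaging* and avoided it by averaging dual variables. For non-convex composite problems, speedup has been obtained by changing the algorithm, using gradient tracking, variance reduction or auxiliary gradient averages [9, 10, 11]. Tracking is combined with compression in [12].

Our proofs borrow the Bregman envelope of Zhang and He [13], a smoothing step in the style of Lasry and Lions [14], and the Davis–Kahan argument [15]. Projected auxiliary sequences are used near a single active manifold in [16]. Our construction is global and assumes neither an active manifold nor strict complementarity.

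**The Gap.** To our knowledge, it was not known whether the unmodified method has linear speedup even for the $\ell_1$ norm, or which property of the regularizer decides the matter.

**Our Contributions.**

- We give a necessary and sufficient condition for linear speedup, valid for all semi-algebraic norms and seminorms. When it holds, the leading constant is independent of the regularizer, dimension, network and compressor. When it fails, the speedup stays bounded as $n\to\infty$ (Theorem 1).
- For the $\ell_1$, group and nuclear norms we prove the rate $\mathcal O((nT)^{-1/2}+T^{-4/7})$, with a matching lower bound. This establishes the speedup claimed in [1] for $\ell_1$, under a corrected stationarity measure (Theorem 2).
- We classify standard regularizers. Polyhedral norms, overlapping group norms and total variation satisfy the condition. The usual penalty for simultaneously sparse and low-rank matrices [17] violates it (Proposition 1).

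## 2 Learning Structured Models

The nodes minimize
$$\mathcal F(x)=F(x)+h(x),\qquad F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad x\in\mathbb R^d,$$
where the loss $F_i$ is held by node $i$ and may be non-convex. Unmarked norms are Euclidean or Frobenius, and $C$ denotes a universal constant.

**Assumption 1.** The following hold with positive constants $K,B,\Delta,\sigma$.

1. Each $\nabla F_i$ is $K$-Lipschitz, and $h$ is convex and $B$-Lipschitz.
2. All nodes start at a point $x^0$ with $\mathcal F(x^0)-\inf\mathcal F\le\Delta$.
3. Given the past, the stochastic gradients $g_i^t$ are independent across nodes, have mean $\nabla F_i(x_i^t)$, and have variance at most $\sigma^2$.

**Stationarity.** With $\operatorname{prox}_{f}(x)=\arg\min_u\{f(u)+\frac12\|u-x\|^2\}$, we use the projected gradient
$$\mathcal G(x)=K\big(x-\operatorname{prox}_{h/K}(x-\nabla F(x)/K)\big).$$
Its step is $1/K$, whereas [1] uses the learning rate $\eta$. The change is necessary. For $n=1$, $F=0$, $h=|\cdot|$ and noise $\pm3$, each new iterate has magnitude at least $2\eta$ with probability at least $1/2$. The projected gradient with step $\eta$ then has magnitude one.

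**Conical Regularizers.** Nodes differ by $\mathcal O(\eta)$, so what matters is the shape of $h$ at small scales.

**Definition 1.** A *blow-up* of $h$ is a locally uniform limit
$$H(u)=\lim_{k\to\infty}\frac{h(x_k+\delta_ku)-h(x_k)}{\delta_k},\qquad x_k\in\mathbb R^d,\quad\delta_k\downarrow0.$$
A point $a$ is an *apex* of $H$ if $u\mapsto H(a+u)-H(a)$ is positively homogeneous. We call $h$ *conical* if every blow-up has an apex.

For a fixed base point the limit is a directional derivative, which always has an apex. Moving base points can detect two surfaces of kinks that are tangent to each other. These produce limits such as $|y|+|y-1|$, which has no apex.

We call $h$ *sublinear* if it is convex and positively homogeneous, as norms and seminorms are. It is *semi-algebraic* if its graph is a finite Boolean combination of polynomial inequalities.

## 3 The Decentralized Algorithm

Let $W$ be the symmetric doubly stochastic mixing matrix of a connected graph. Its second largest eigenvalue in modulus is $\lambda_2$, and $\chi=1-|\lambda_2|>0$. Let $Q$ be a compressor with $\mathbb E\|Q(p)-p\|^2\le(1-1/\tau)\|p\|^2$ for some $\tau\ge1$.

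> **Algorithm 1** (Malcom-PSGD [1] with a general regularizer). Set $x_i^0=y_i^{-1}=x^0$. In round $t$, each node $i$ computes:
>
> 1. $z_i^t=\operatorname{prox}_{\eta h}(x_i^t-\eta g_i^t)$.
> 2. $y_i^t=y_i^{t-1}+Q(z_i^t-y_i^{t-1})$, sending the compressed residual to its neighbors.
> 3. $x_i^{t+1}=z_i^t+\gamma\sum_jw_{ij}(y_j^t-y_i^t)$.

Our upper bounds allow Steps 2 and 3 to be replaced by any scheme with the following property. Bars denote averages over nodes.

**Assumption 2.** We have $\bar x^{t+1}=\bar z^t$. For some $\zeta>0$ independent of $\eta$ and $t$,
$$\frac1n\sum_i\mathbb E\|x_i^t-\bar x^t\|^2\le\zeta^2\eta^2,\qquad\frac1n\sum_i\mathbb E\|z_i^t-\bar z^t\|^2\le\zeta^2\eta^2.$$

**Lemma 1.** *With identical losses and exact averaging, Assumption 2 holds with $\zeta=\sigma$. For general losses, suppose $\|\nabla F_i(x_i^t)\|\le G$ and put $\Gamma=G+\sigma+B$. Then it holds for Algorithm 1 with $\zeta=2\Gamma/(\gamma\chi)$ whenever $0<\gamma\le\chi/(24\tau)$. It also holds for exact averaging every $m$ rounds, with $\zeta=m\Gamma$.*

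The proof is in Appendix A.1.

## 4 Convergence Analysis

Define
$$\operatorname{Err}(\eta,T)=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathcal G(\bar x^t)\|^2.$$
For fixed $h$, let $\mathcal E_n(\eta,T)$ be the supremum of this error over instances satisfying Assumption 1 with identical losses and exact averaging, $x_i^{t+1}=\bar z^t$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) Let $h$ be conical and $\eta=\sqrt{n\Delta/(K\sigma^2T)}$. Under Assumption 2, uniformly over the losses, noise and starting point,*
$$\limsup_{T\to\infty}\sqrt T\,\operatorname{Err}(\eta,T)\le C\sigma\sqrt{K\Delta/n}.$$

*(b) Let $h$ be sublinear, semi-algebraic and not conical. There are $c_h,C_h>0$, depending on $h,K,\Delta,\sigma$ but not on $n$, such that for every $n$ and all sufficiently large $T$,*
$$\frac{c_h}{\sqrt T}\le\inf_{\eta>0}\mathcal E_n(\eta,T)\le\frac{C_h}{\sqrt T}.$$

*(c) For $h$ as in (b), run Algorithm 1 without compression, with any even $n$, any $W$, any $\gamma\in(0,1]$ and any $\eta\le1/K$. For each $T$ there is an instance with exact gradients and possibly different local losses such that $\operatorname{Err}(\eta,T)\ge c_h/\sqrt T$. Its gradients along the run are bounded in terms of $h,K,\Delta$ alone.*

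*In particular, a semi-algebraic norm or seminorm gives linear speedup if and only if it is conical.*

The proof is in Appendix A.6.

**Remark.** The rate in (a) cannot be improved for any sublinear $h$, by Lemma 5. The norm of the projected gradient is non-increasing in its step [18, Theorem 10.9]. Hence (c), applied to complete graphs, also rules out the rate stated for general regularizers in [1].

**Rounding.** To prove (a), we move the network average to a nearby point at which the subgradients of all nodes are almost valid. For $\phi\in\partial h(z)$, write
$$D(p;z,\phi)=h(p)-h(z)-\langle\phi,p-z\rangle.$$
This is convex in $p$ and lies between $0$ and $2B\|p-z\|$.

**Definition 2.** An *$(r,\alpha,\beta)$-rounding* is a 2-Lipschitz map $P=\nabla\Psi$, with $\Psi$ convex, such that for all $x,z$ and $\phi\in\partial h(z)$,
$$\|P(x)-x\|\le r,\qquad D(P(x);z,\phi)\le\alpha+\beta\|z-x\|^2.$$

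**Lemma 2.** *Suppose Assumptions 1 and 2 hold and $h$ has an $(r,\alpha,\beta)$-rounding. For $1/(KT)\le\eta\le1/(64K)$,*
$$\operatorname{Err}(\eta,T)\le C\left[\frac{\Delta}{\eta T}+\frac{K\eta\sigma^2}{n}+K^2(r^2+\zeta^2\eta^2)+K(\alpha+\beta\zeta^2\eta^2)\right].$$

**Lemma 3.** *Let $h$ be conical and $\varepsilon>0$. There are $A,\delta_0>0$ such that $h$ has an $(A\delta,\varepsilon\delta,\varepsilon/\delta)$-rounding for every $\delta\in(0,\delta_0]$.*

These lemmas are proved in Appendices A.2 and A.3. The algorithm never computes $P$. The analysis treats $\bar x^t$ as the dual variable of a mirror descent method whose primal iterate is $P(\bar x^t)$. For conical regularizers, primal averaging is therefore already an approximate form of dual averaging.

## 5 Rate Analysis for Sparse and Low-Rank Models

Split $x$ into disjoint matrix blocks $X_b$, and consider the *block norm*
$$h(x)=\sum_b\mu_b\|X_b\|_*,\qquad B^2=\sum_b\mu_b^2\,m_b.$$
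Here $\mu_b>0$, $\|\cdot\|_*$ is the nuclear norm, and $m_b$ is the smaller dimension of $X_b$. Scalar blocks with a common weight give $\mu\|x\|_1$ and $B=\mu\sqrt d$. Vector blocks give the group lasso.

**Lemma 4.** *For a block norm and any $\rho>0$, the soft-thresholding map $\operatorname{prox}_{\rho h}$ is a $(\rho B,0,1/(2\rho))$-rounding.*

**Theorem 2.** *Let $h$ be a block norm. Under Assumptions 1 and 2, for $1/(KT)\le\eta\le1/(64K)$,*
$$\operatorname{Err}(\eta,T)\le C\left[\frac{\Delta}{\eta T}+\frac{K\eta\sigma^2}{n}+B^{2/3}(K\zeta\eta)^{4/3}+(K\zeta\eta)^2\right].\tag{1}$$
*Hence, for large $T$, a constant step size achieves*
$$\operatorname{Err}(\eta,T)\le C\left[\sigma\sqrt{\frac{K\Delta}{nT}}+\left(\frac{K\Delta\zeta\sqrt B}{T}\right)^{4/7}\right].\tag{2}$$
*Conversely, there is $\eta_0>0$, independent of $n$ and $T$, such that for $2/(KT)\le\eta\le\eta_0$,*
$$\mathcal E_n(\eta,T)\ge\frac1C\left[\frac{\Delta}{\eta T}+\frac{K\eta\sigma^2}{n}+B^{2/3}(K\sigma\eta)^{4/3}\right].\tag{3}$$

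Lemma 4 is proved in Appendix A.3 and the theorem in Appendix A.7. With identical losses and exact averaging we have $\zeta=\sigma$. Bounds (1) and (3) then match for small steps, up to universal constants. In particular, when only the variance of the noise is bounded, the worst-case speedup saturates at $n\asymp T^{1/7}$.

**Remark.** The proof of Lemma 2 only needs each node to use a subgradient of $h$ at a point near $\bar x^{t+1}$. It therefore also covers SGD with a subgradient step in place of the proximal step. With one node and exact bounded gradients, (2) gives $\mathcal O(T^{-4/7})$ for block norms. The general bound for weakly convex objectives is $\mathcal O(T^{-1/2})$ [4].

## 6 Examples

**Proposition 1.** *The following regularizers are conical:*

1. *every polyhedral sublinear function $\max_j\langle a_j,x\rangle$;*
2. *every finite sum $\sum_jN_j(A_jx)$, where the $A_j$ are linear maps and the $N_j$ are norms differentiable away from zero;*
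3. *every block norm.*

*The regularizer $\mu_1\sum_{i,j}|X_{ij}|+\mu_2\|X\|_*$ is not conical, for any $\mu_1,\mu_2>0$ and any matrix size of at least $2\times2$.*

The proof is in Appendix A.8. Together with Theorem 1, it gives the following classification.

| Regularizer | Worst-case rate |
|---|---|
| Lasso, fused lasso, sorted $\ell_1$, $\ell_\infty$ | $\Theta(1/\sqrt{nT})$ |
| Overlapping and sparse group lasso | $\Theta(1/\sqrt{nT})$ |
| Isotropic and anisotropic total variation | $\Theta(1/\sqrt{nT})$ |
| Nuclear norm | $\Theta(1/\sqrt{nT})$ |
| $\ell_1$ plus nuclear norm | $\Theta(1/\sqrt T)$ for every $n$ |

The last row has a geometric cause. For $2\times2$ matrices, the surface $\det X=0$ is tangent to the hyperplane $X_{22}=0$ at $\operatorname{diag}(1,0)$. The obstruction thus sits at a matrix that is both sparse and of low rank.

## 7 Conclusion

We characterized the semi-algebraic norms for which decentralized proximal SGD has linear speedup, and found its sharp rate for block norms. For a conical regularizer, one compressed model message per round suffices for the speedup, with no tracking or variance reduction. Our lower bounds concern this algorithm with constant step sizes, and their instances may depend on $\eta$ and $T$. They do not limit modified methods such as [8, 9, 10, 11]. Sufficiency of conicality holds for all Lipschitz convex regularizers, while necessity is proved only for sublinear semi-algebraic ones.

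## A Appendix

Throughout, we write the proximal step as
$$z_i^t=x_i^t-\eta(g_i^t+\phi_i^t),\qquad\phi_i^t\in\partial h(z_i^t).$$
If $h$ is sublinear and $\phi\in\partial h(z)$, then $h\ge\langle\phi,\cdot\rangle$, with equality on the ray through $z$. In that case $D(p;z,\phi)=h(p)-\langle\phi,p\rangle$.

### A.1 Proof of Lemma 1

With identical losses and exact averaging, nonexpansiveness puts each $z_i^t$ within root mean square distance $\eta\sigma$ of the common point $\operatorname{prox}_{\eta h}(\bar x^t-\eta\nabla F(\bar x^t))$. With periodic averaging, each node is within $m\eta\Gamma$ of the last common point, in the same sense. Both claims follow because the mean minimizes the sum of squared distances.

For Algorithm 1, stack the local vectors as columns and put $|M|=(\mathbb E\|M\|^2/n)^{1/2}$. The update $X^{t+1}=Z^t+\gamma Y^t(W-I)$ preserves the mean, and $|Z^t-X^t|\le\eta\Gamma$. Let $c_t=|Z^t-\bar Z^t|$ and $e_t=|Z^t-Y^t|$, with $Z^{-1}=X^0$. Since $\|W-I\|_{\rm op}\le2$,
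$$\begin{aligned}
|X^{t+1}-\bar X^{t+1}|&\le(1-\gamma\chi)c_t+2\gamma e_t,\\
c_{t+1}&\le(1-\gamma\chi)c_t+2\gamma e_t+\eta\Gamma,\\
e_{t+1}&\le\big(1-\tfrac1{2\tau}\big)\big(e_t+2\gamma(c_t+e_t)+\eta\Gamma\big).
\end{aligned}$$
We claim $c_t\le\zeta\eta$ and $e_t\le\chi\zeta\eta/4$. Both sequences vanish at $t=-1$. The first bound propagates because $\Gamma=\gamma\chi\zeta/2$. The second propagates because
$$2\gamma(c_t+e_t)+\eta\Gamma\le3\gamma\zeta\eta\le\frac1{2\tau}\cdot\frac{\chi\zeta\eta}4.$$
The first displayed inequality then gives $|X^{t+1}-\bar X^{t+1}|\le\zeta\eta$. ∎

### A.2 Proof of Lemma 2

**The potential.** Since $\|\nabla\Psi(x)-x\|\le r$, the function $\Psi$ grows quadratically, so its conjugate $\Psi^*$ is finite. Since $P$ is 2-Lipschitz, $\Psi^*$ is $\frac12$-strongly convex. Put $\lambda=1/(4K)$ and
$$V(x)=\min_y\Big\{\mathcal F(y)+\frac{\Psi(x)+\Psi^*(y)-\langle x,y\rangle}{\lambda}\Big\}.$$
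The minimized function is strongly convex, and $V\ge\inf\mathcal F$ by the Fenchel–Young inequality.

Take $x'\in\partial\Psi^*(x^0)$, so that $P(x')=x^0$ and $\|x'-x^0\|\le r$. At $x=y=x^0$ the numerator equals $\Psi(x^0)-\Psi(x')-\langle P(x'),x^0-x'\rangle\le r^2$. Thus
$$V(x^0)-\inf\mathcal F\le\Delta+4Kr^2.\tag{4}$$

Fix a round, and write $x=\bar x^t$, $x^+=\bar x^{t+1}$, $p=P(x)$ and $p^+=P(x^+)$. Let $y$ attain $V(x)$. By optimality, there is $v\in\partial h(y)$ such that $s=\nabla F(y)+v$ satisfies $y=P(x-\lambda s)$. We take the such $v$ of least norm. Then
$$\|x-y\|\le\lambda\|s\|+r,\qquad p-y=\lambda s+q,\quad\|q\|\le2r.$$
Since $y=\operatorname{prox}_{h/K}(y+v/K)$, nonexpansiveness gives
$$\|\mathcal G(x)\|\le3K\|x-y\|+\|s\|\le2\|s\|+3Kr.\tag{5}$$

**One step.** Use $y$ as a candidate in $V(x^+)$. Convexity and 2-smoothness of $\Psi$ give
$$\lambda\big(V(x^+)-V(x)\big)\le\langle p^+-y,x^+-x\rangle-\tfrac14\|p^+-p\|^2.$$
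Here $x^+-x=-\eta(\bar g+\bar\phi)$. With $D_i=D(p^+;z_i,\phi_i)$, the subgradient inequalities at $z_i$ and at $y$ give
$$\langle\phi_i,p^+-y\rangle\ge h(p^+)-h(y)-D_i\ge\langle v,p^+-y\rangle-D_i.$$
Put $u=\bar g+v$. Using $-\eta\langle p^+-p,u\rangle-\frac14\|p^+-p\|^2\le\eta^2\|u\|^2$, we obtain
$$V(x^+)-V(x)\le-\eta\langle s+q/\lambda,u\rangle+4K\eta^2\|u\|^2+4K\eta\bar D.\tag{6}$$

**Expectations.** Write $u=s+e+\xi$, where $e=\frac1n\sum_i\nabla F_i(x_i)-\nabla F(y)$. The vectors $s,q,e$ are determined by the past. Given the past, $\xi$ has mean zero and variance at most $\sigma^2/n$. Let
$$m=Kr+K\Big(\frac1n\sum_i\|x_i-x\|^2\Big)^{1/2}.$$
Then $\|e\|\le\|s\|/4+m$ and $\|q\|/\lambda\le8m$. Therefore
$$\langle s+q/\lambda,s+e\rangle\ge\tfrac34\|s\|^2-11m\|s\|-8m^2\ge\tfrac12\|s\|^2-129m^2,$$
and $\|s+e\|^2\le4\|s\|^2+2m^2$.

Assumption 2 gives $\mathbb Em^2\le2K^2(r^2+\zeta^2\eta^2)$. Since $x^+=\bar z$, it also gives $\mathbb E\bar D\le\alpha+\beta\zeta^2\eta^2$. For $\eta\le1/(64K)$, inequality (6) becomes
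$$\mathbb E[V(x^+)-V(x)]\le-\frac\eta4\mathbb E\|s\|^2+130\eta\,\mathbb Em^2+\frac{4K\eta^2\sigma^2}n+4K\eta(\alpha+\beta\zeta^2\eta^2).$$
Sum over $t$ and apply (4) and (5). The remaining term $Kr^2/(\eta T)$ is at most $K^2r^2$. ∎

### A.3 Construction of the Rounding Maps

**Proof of Lemma 3.** Let $z'=2z-p$, $\phi\in\partial h(z)$ and $\phi'\in\partial h(z')$. The subgradient inequalities between $z$ and $z'$ give
$$D(p;z,\phi)\le h(p)+h(z')-2h(z)\le D(p;z',\phi').\tag{7}$$

*Step 1: approximate apexes.* Put $R_0=32B/\varepsilon$. Call a pair $(p,R)$ a *center* if $R_0\delta\le R\le A\delta$ and
$$D(p;z,\phi)\le\varepsilon\delta\quad\text{whenever }\|z-p\|<R\text{ and }\phi\in\partial h(z).$$
The set of centers is closed. We claim that for suitable $A,\delta_0$ and all $\delta\le\delta_0$, every $x$ has a center with $\|p-x\|\le R/2$.

Otherwise there are counterexamples $x_k$ with $A=k$ and $\delta_k\le1/k$. By Arzelà–Ascoli, a subsequence of the quotients $H_k$ in Definition 1 converges to a blow-up $H$. Let $a$ be an apex of $H$, and take
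$$p=x_k+\delta_ka,\qquad R=\delta_k\max(R_0,2\|a\|).$$
For $z=x_k+\delta_ku$, inequality (7) gives
$$D(p;z,\phi)/\delta_k\le H_k(a)+H_k(2u-a)-2H_k(u).$$
Because $a$ is an apex, the right side tends to zero uniformly for bounded $u$. So $(p,R)$ is a center for large $k$, a contradiction.

*Step 2: a convex function that selects centers.* Define
$$\Theta(x)=\max_{\text{centers }(p,R)}\Big\{\langle x,p\rangle-\tfrac12\|p\|^2+\tfrac18R^2\Big\}.$$
The expression in braces equals $\frac12\|x\|^2+\frac18R^2-\frac12\|x-p\|^2$. By Step 1, the maximum is attained and every maximizer has $\|x-p\|\le R/2$.

Fix a maximizer, a point $z$ and $\phi\in\partial h(z)$. If $\|z-x\|<R/2$, then $D(p;z,\phi)\le\varepsilon\delta$. Otherwise
$$D(p;z,\phi)\le2B\|p-z\|\le4B\|z-x\|\le8B\|z-x\|^2/R.$$
In both cases,
$$\|p-x\|\le\frac{A\delta}2,\qquad D(p;z,\phi)\le\varepsilon\delta+\frac{\varepsilon}{4\delta}\|z-x\|^2.\tag{8}$$
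Locally, $\Theta$ is the maximum of a compact family of affine functions. By Danskin's theorem, $\partial\Theta(x)$ is the convex hull of the maximizing points $p$. Both conditions in (8) are convex in $p$, so they hold for every $p\in\partial\Theta(x)$.

*Step 3: smoothing.* Let
$$\Psi(x)=\tfrac12\min_w\big\{\Theta(w)+\tfrac12\|2x-w\|^2\big\}.$$
This rescaled Moreau envelope is convex and has a 2-Lipschitz gradient. If $w$ is the minimizer, then $p=\nabla\Psi(x)=2x-w$ belongs to $\partial\Theta(w)$. Hence $\|p-x\|=\|p-w\|/2\le A\delta$.

For any $z$, the point $z'=2z-p$ satisfies $z'-w=2(z-x)$. Applying (7), and then (8) at $w$, gives
$$D(p;z,\phi)\le D(p;z',\phi')\le\varepsilon\delta+\frac\varepsilon\delta\|z-x\|^2.\qquad∎$$

**Proof of Lemma 4.** The map $P=\operatorname{prox}_{\rho h}$ is the gradient of $(\frac12\|\cdot\|^2+\rho h)^*$. It is 1-Lipschitz and moves points by at most $\rho B$. It remains to bound $D$ on one block, of weight $\mu$.

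Let $X=\sum_js_ju_jv_j^\top$ be a singular value decomposition with $s_j>0$. Let $Z=X+E$, $\Phi\in\partial\|\cdot\|_*(Z)$ and $\theta=\rho\mu$. Then
$$D(P(X);Z,\mu\Phi)=\mu\sum_j(s_j-\theta)_+(1-u_j^\top\Phi v_j).$$
Write $\widetilde M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ and $w_j=(u_j,v_j)/\sqrt2$. Let $N$ be the projector onto the eigenspaces of $\widetilde Z$ with non-positive eigenvalues.

The symmetric matrix $\widetilde\Phi$ has operator norm at most one, and it is the identity on the positive eigenspaces of $\widetilde Z$. Hence $I-\widetilde\Phi\preceq2N$, which gives $1-u_j^\top\Phi v_j\le2\|Nw_j\|^2$. Applying $N$ to the identity $(\widetilde Z-s_jI)w_j=\widetilde Ew_j$ gives $s_j\|Nw_j\|\le\|\widetilde Ew_j\|$. Since $(s-\theta)_+/s^2\le1/(4\theta)$,
$$D(P(X);Z,\mu\Phi)\le\frac\mu{2\theta}\sum_j\frac{\|Ev_j\|^2+\|E^\top u_j\|^2}2\le\frac{\|E\|^2}{2\rho}.\qquad∎$$

### A.4 Hard Instances

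In this subsection $h$ is sublinear.

**Lemma 5.** *We have $\mathcal E_n(\eta,T)\ge\Delta/(\eta T+1/K)$, by an instance without noise. If $T\ge2$ and $K\eta T\ge2$, then also $\mathcal E_n(\eta,T)\ge\min(K\eta,1)\sigma^2/(8n)$.*

*Proof.* Fix a unit vector $e$ and $v\in\partial h(e)$. Let $F(x)=f(\langle e,x\rangle-L)-\langle v,x\rangle$, start at $Le$, and use bounded noise parallel to $e$. The vector $v$ is a subgradient of $h$ along the whole ray through $e$. So for large $L$, the first $T$ iterates stay on that ray and follow scalar minibatch SGD on $f$ from zero. At these points $\|\mathcal G\|=|f'|$, and the initial gap is at most $f(0)-\inf f$.

For the first bound, put $\varepsilon^2=\Delta/(\eta T+1/K)$. Let $f'=-\varepsilon$ up to the point $\eta T\varepsilon$, after which $f'$ rises at rate $K$ until it reaches zero. The gap is at most $\Delta$, and the error is $\varepsilon^2$.

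For the second, put $\omega=\min(K\eta,1)$ and $f(y)=\omega y^2/(2\eta)$, with noise $\pm\sigma$. At step $t$,
$$\mathbb E(f')^2=\frac{\omega^2\sigma^2}n\sum_{j<t}(1-\omega)^{2j}\ge\frac{\omega\sigma^2}{2n}(1-e^{-2\omega t}).$$
At least half of the indices have $t\ge T/4$, and for these $2\omega t\ge1$. ∎

Fix weights $\pi_1=1-\pi$ and $\pi_2=\pi$, with $0<\pi<1$. A *configuration* consists of points $z_1,z_2$ and subgradients $\phi_j\in\partial h(z_j)$. Associate with it
$$x^\circ=\sum_j\pi_jz_j,\qquad v=\sum_j\pi_j\phi_j,\qquad F^\circ(x)=\frac K2\|x-x^\circ\|^2-\langle v,x\rangle.$$
For this loss, $\mathcal G(x)=K(x-x^*)$, where $x^*=\operatorname{prox}_{h/K}(x^\circ+v/K)$ minimizes $F^\circ+h$. We call $b=K\|x^\circ-x^*\|$ the *bias* of the configuration. Since $F^\circ+h\ge0$, the objective gap at $x^\circ$ is at most
$$\sum_j\pi_jD(x^\circ;z_j,\phi_j)\le2B\|z_1-z_2\|.$$

**Lemma 6.** *Let $2/(KT)\le\eta\le1/K$. If a configuration satisfies*
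$$2B\|z_1-z_2\|\le\Delta,\qquad\pi\big(\|z_1-z_2\|/\eta+2B\big)^2\le\sigma^2,$$
*then $\mathcal E_n(\eta,T)\ge b^2/18$.*

*Proof.* Use the loss $F^\circ$ and start at $x^\circ$. Let the additive gradient noise equal
$$\xi_j=(x^\circ-z_j)/\eta+v-\phi_j$$
with probability $\pi_j$. It has mean zero and variance $\pi_1\pi_2\|\xi_1-\xi_2\|^2\le\sigma^2$.

A local step from $x^\circ$ with noise $\xi_j$ lands at $\operatorname{prox}_{\eta h}(z_j+\eta\phi_j)=z_j$. Thus the expected update fixes $x^\circ$. It is also a $(1-K\eta)$-contraction, and the conditional variance of the averaged update is at most $\eta^2\sigma^2/n$. Therefore $\mathbb E\|\bar x^t-x^\circ\|^2\le\eta\sigma^2/(Kn)$ for all $t$, and
$$\mathcal E_n(\eta,T)\ge b^2/2-K\eta\sigma^2/n.$$
By Lemma 5, the subtracted term is at most $8\mathcal E_n(\eta,T)$. ∎

### A.5 A Blow-Up Without an Apex Forces a Large Bias

We use two classical facts.

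- **Tarski–Seidenberg** [19]. A set defined by a first-order formula in semi-algebraic conditions is semi-algebraic. In $\mathbb R$, it is a finite union of points and intervals.
- **Remez** [20]. If a polynomial of degree at most $m$ is bounded in modulus by $y$ on a subset of relative measure $\theta$ of an interval, then it is bounded by $(4/\theta)^my$ on the whole interval.

Also, a finite convex function is sublinear exactly when its conjugate is an indicator function. Hence
$$a\text{ is an apex of }H\iff H^*-\langle a,\cdot\rangle\text{ is constant on }\operatorname{dom}H^*.\tag{9}$$

**Lemma 7.** *Let $h$ be sublinear, semi-algebraic and not conical. There is $M$ such that for every $\pi\in(0,1)$ there is $c>0$ with the following property. For all sufficiently small $\eta$, some configuration has $\|z_1-z_2\|\le M\eta$ and $b^2\ge cK\eta$.*

*Proof. Step 1: two incompatible subgradients.* By homogeneity, a blow-up $H$ without an apex can be written as the limit of $H_k(u)=h(x_k+u)-h(x_k)$. By (9), $H^*$ is not affine on its domain. Being closed and convex, it is not affine on the relative interior either.

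Choose $\phi_1,\phi_2$ in that relative interior such that $H^*$ is not affine on the segment between them. Choose $u_j\in\partial H^*(\phi_j)$, and set $M=\|u_1-u_2\|+1$. For any $\pi\in(0,1)$,
$$\Lambda=\sum_j\pi_jH^*(\phi_j)-H^*\Big(\sum_j\pi_j\phi_j\Big)>0.$$

Put $u_j^k=\operatorname{prox}_{H_k}(u_j+\phi_j)$ and $\phi_j^k=u_j+\phi_j-u_j^k$. Then $(u_j^k,\phi_j^k)\to(u_j,\phi_j)$, and $\phi_j^k\in\partial h(z_j^k)$ for $z_j^k=x_k+u_j^k$. Define
$$w_k=\sum_j\pi_jz_j^k,\qquad v_k=\sum_j\pi_j\phi_j^k,\qquad f_k=h-\langle v_k,\cdot\rangle=\sum_j\pi_jD(\cdot\,;z_j^k,\phi_j^k).$$
We have $f_k(0)=0$. On the other hand, locally uniformly in $u$,
$$f_k(x_k+u)\to\sum_j\pi_j\big[H(u)+H^*(\phi_j)-\langle\phi_j,u\rangle\big]\ge\Lambda.$$
For $t\in I=[0,\Lambda/2]$, let $R_k(t)=\operatorname{dist}(w_k,\{f_k\le t\})$. These distances are finite. Since $w_k-x_k$ is bounded, they tend to infinity uniformly on $I$.

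*Step 2: a fixed part of the descent occurs at one scale.* We find constants $c_1,C_1>0$ and, for each large $k$, points $t,t'\in I$ with
$$t'-t\ge c_1,\qquad R_k(t)\le C_1R_k(t').\tag{10}$$

The graphs of the $R_k$ belong to one semi-algebraic family, with parameters $(w_k,v_k)$. Each graph has empty interior, so it lies in the zero set of the product of its defining polynomials that are not identically zero. Thus, for some $m$ independent of $k$, there is a nontrivial identity
$$\sum_{j=0}^mq_j(t)R_k(t)^j=0\quad\text{on }I,\qquad\deg q_j\le m.$$
Let $N_j=\max_I|q_j|$. By Remez, there are a constant $c_m>0$ and a set of measure at least $|I|/2$ on which $|q_j|\ge c_mN_j$ for all $j$.

At each point of this set, the two terms of largest modulus in the identity are nonzero and within a factor $m$ of each other. If their indices are $i<j$, then
$$c_m/m\le R_k(t)^{j-i}N_j/N_i\le m/c_m.$$
Some pair $(i,j)$ occurs on a set of measure at least $|I|/(2(m+1)^2)$. On that set $R_k$ varies by a factor of at most $(m/c_m)^2$. This proves (10).

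*Step 3: matching the curvature to that scale.* Put $\kappa_k=c_1/(C_1R_k(t'))^2$, which tends to zero. Let $p_k$ minimize $f_k+\frac{\kappa_k}2\|\cdot-w_k\|^2$. By (10), the minimum is at most $t+c_1/2<t'$. Hence $\|p_k-w_k\|\ge R_k(t')$, that is,
$$\kappa_k\|p_k-w_k\|^2\ge c:=c_1/C_1^2.$$
Set $\eta=\kappa_k/K$ and take the configuration $(\eta z_j^k,\phi_j^k)$. By homogeneity, $x^\circ=\eta w_k$ and $x^*=\eta p_k$. So $b^2\ge cK\eta$, and $\|z_1-z_2\|\le M\eta$ for large $k$.

The set of $\eta>0$ admitting such a configuration is semi-algebraic and accumulates at zero. It therefore contains all sufficiently small $\eta>0$. ∎

### A.6 Proof of Theorem 1

**(a)** Fix $\varepsilon>0$, and apply Lemmas 2 and 3 with $\delta=\zeta\eta$. For large $T$,
$$\operatorname{Err}(\eta,T)\le C\left[\sigma\sqrt{\frac{K\Delta}{nT}}+(A^2+1)K^2\zeta^2\eta^2+\varepsilon K\zeta\eta\right].$$
Multiply by $\sqrt T$, let $T\to\infty$, and then let $\varepsilon\to0$.

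**(b)** The identity map is a $(0,B\delta,B/\delta)$-rounding for every $\delta>0$. Lemma 2 with $\zeta=\sigma$, $\delta=\sigma\eta$ and $\eta=1/(K\sqrt T)$ gives the upper bound.

For the lower bound, choose $\pi$ with $\pi(M+2B)^2\le\sigma^2$. By Lemmas 5, 6 and 7, there is $\eta_0\in(0,1/K]$ such that for $2/(KT)\le\eta\le\eta_0$,
$$\mathcal E_n(\eta,T)\ge\max\left\{\frac{2\Delta}{3\eta T},\frac{cK\eta}{18}\right\}\ge\sqrt{\frac{cK\Delta}{27T}}.$$
For smaller $\eta$, Lemma 5 gives the lower bound $K\Delta/3$. For larger $\eta$ it gives $K\eta_0\sigma^2/(8n)$. Both exceed the displayed bound when $T$ is large.

**(c)** The noiseless instance of Lemma 5 keeps all nodes equal. So it gives error $\Delta/(\eta T+1/K)$ on every network, with gradients bounded by $B+\sqrt{K\Delta}$.

For a second instance, take the configuration of Lemma 7 with $\pi=1/2$ at scale $\eta'=\min(\eta,\eta_1)$. Choose the constant $\eta_1$ small enough that the lemma applies, $2BM\eta_1\le\Delta$, and $4KM^2\eta_1\le c$. Assign each of its two pairs to half of the nodes, and call the pair of node $i$ $(z_i^\circ,\phi_i^\circ)$. Put
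$$x_i^\circ=(1-\gamma)z_i^\circ+\gamma\sum_jw_{ij}z_j^\circ,\qquad F_i(x)=\frac K2\|x-x_i^\circ\|^2+\Big\langle\frac{x_i^\circ-z_i^\circ}\eta-\phi_i^\circ,\;x\Big\rangle.$$
The average loss is $F^\circ$ plus a constant, and $(x_i^\circ)_i$ is a fixed point of the algorithm.

Start all nodes at $x^\circ$. Neither a local step nor mixing increases $\max_i\|x_i^t-x_i^\circ\|$, so this quantity stays at most $M\eta'$. Hence the gradients are bounded by $2M+B$, and
$$\|\mathcal G(\bar x^t)\|\ge b-KM\eta'\ge\tfrac12\sqrt{cK\eta'}.$$
Use the first instance if $\eta\le\eta_1/\sqrt T$ and the second otherwise. In both cases the error is at least a constant times $1/\sqrt T$. ∎

### A.7 Proof of Theorem 2

Lemmas 2 and 4 with $\rho^3=\zeta^2\eta^2/(KB^2)$ give (1). For (2), take
$$\eta=\min\left\{\sqrt{\frac{n\Delta}{K\sigma^2T}},\ \left(\frac{\Delta}{TB^{2/3}(K\zeta)^{4/3}}\right)^{3/7}\right\}.$$
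For large $T$ this step is admissible and $K\zeta\eta\le B$, so the third term of (1) dominates the fourth.

The first two terms of (3) follow from Lemma 5. For the third, let the blocks of $J$ be the rectangular identity matrices multiplied by their weights. Then $\|J\|=B$. Consider the configuration
$$\pi=\left(\frac{K\eta\sigma}{4B}\right)^{2/3},\qquad(z_1,\phi_1)=\Big(\frac{2\pi}KJ,\;J\Big),\qquad(z_2,\phi_2)=(0,-J).$$
For small $\eta$ we have $K\eta\le\pi\le1/2$ and $2B\|z_1-z_2\|\le\Delta$. Moreover,
$$\pi\big(\|z_1-z_2\|/\eta+2B\big)^2\le\frac{16\pi^3B^2}{(K\eta)^2}=\sigma^2.$$
Since $x^\circ+v/K=(1-2\pi^2)J/K$, soft-thresholding gives $x^*=0$. Thus $b=2\pi(1-\pi)B\ge\pi B$. Lemma 6 now gives
$$\mathcal E_n(\eta,T)\ge B^{2/3}(K\eta\sigma/4)^{4/3}/18.\qquad∎$$

### A.8 Proof of Proposition 1

By homogeneity, the blow-ups are the limits $H$ of $h(x_k+\cdot)-h(x_k)$. We pass to subsequences freely.

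**Item 1.** Each slack $h(x_k)-\langle a_j,x_k\rangle$ either converges or tends to infinity. Let $S$ index the convergent ones. The vectors $(\theta-\langle a_j,w\rangle)_{j\in S}$, with $\theta\in\mathbb R$ and $w\in\mathbb R^d$, form a closed subspace. So the limiting slacks also have this form. Then $H(u)=\max_{j\in S}\langle a_j,u+w\rangle-\theta$, which has apex $-w$.

**Item 2.** Let $S$ index the terms for which $A_jx_k$ converges. For the other terms, we may assume that its norm tends to infinity and its direction converges. These terms contribute linear functions to $H$, because $\nabla N_j$ is continuous and scale invariant away from zero. The range of $(A_j)_{j\in S}$ is closed, so there is one $w$ with $A_jx_k\to A_jw$ for all $j\in S$. Thus $H(u)$ is $\sum_{j\in S}N_j(A_j(u+w))$ plus an affine function, and it has apex $-w$.

**Item 3.** Block norms are sublinear and semi-algebraic. If one were not conical, Theorem 1(b) would contradict (2) for large $n$.

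**The sum of the $\ell_1$ and nuclear norms.** For $2\times2$ matrices, $\|X\|_*^2=\|X\|^2+2|\det X|$. Take
$$X_k=\begin{pmatrix}k^2&k\\k&0\end{pmatrix}.$$
Uniformly for bounded $U$,
$$\|X_k+U\|_*=k^2+U_{11}+1+|U_{22}-1|+\mathcal O(1/k).$$
The blow-up is therefore $\mu_1|U_{22}|+\mu_2|U_{22}-1|$ plus an affine function. It has two parallel kinks and no apex.

For larger matrices, pad $X_k$ with zeros. The resulting blow-up is invariant under negating the additional rows and under negating the additional columns. By (9), its set of apexes is convex. If an apex existed, averaging over these symmetries would give one supported on the leading $2\times2$ block. That contradicts the $2\times2$ case. ∎
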